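\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{cor}[thrm]{Corollary}
\def\bbK{\mathbb{K}}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}

\begin{document}

\title{\Large\textbf{Controllability Measure and Dimension-Free Estimates of the Peak Effect in Pole Assignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{\centering\normalsize ABSTRACT}

Discrete systems $x(n+1)=Ax(n)+Bu(n)$ with $\|A\|,\|B\|\le1$ and any number of states and inputs are considered. Let $\sigma_p>0$ be the radius of the largest ball reachable in $p$ steps with unit energy. It is proved that a constant state feedback makes the closed loop nilpotent with overshooting of state and control at most $10^{3p}/\sigma_p$. The form $C^p/\sigma_p$ of this bound is optimal. Any spectrum in the closed unit disc can be assigned with gain at most $10^{6p}/\sigma_p$, complex feedback being allowed when the spectrum is not real. For systems at a small distance $\mu$ from uncontrollability, the least overshooting of a nilpotent closed loop is $\exp(\Theta(\mu^{-2}))$ in the worst case. None of the bounds depends on the dimension. They give a positive and quantitative answer to a question of Kozyakin, Kuznetsov and Pokrovskii.

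\section*{\centering\normalsize INTRODUCTION}

A feedback that speeds up the decay of solutions may also drive them far from equilibrium before the decay begins. In continuous time this \emph{peak effect} is in general unavoidable when the decay rate tends to infinity \cite{Izm}; see \cite{QW} for its exact order in a fixed system. In discrete time the fastest decay is attained with a finite gain. If the system
\begin{equation}\label{sys}
x(n+1)=Ax(n)+Bu(n)
\end{equation}
is controllable, then a feedback $u=Fx$ can give $A+BF$ any spectrum \cite{Won}. In particular, there is a \emph{deadbeat} feedback, for which $A+BF$ is nilpotent.

Kozyakin, Kuznetsov and Pokrovskii \cite{KKP} showed on a two-dimensional example that deadbeat feedback can nevertheless produce a large peak. They asked whether poor controllability or observability is the only source of such peaks and, if so, for quantitative estimates. Their theorem bounds the overshooting of a given stable family of matrices by the reciprocal of its quasi-controllability measure. It does not cover the design problem from which the question arose, since a nilpotent matrix of order greater than one has a nontrivial invariant subspace.

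Let $\|A\|,\|B\|\le1$, let $N$ be the number of states, and let $\sigma_p$ be the $N$-th singular value of $[B,AB,\ldots,A^{p-1}B]$. With one input the feedback is unique, and Ackermann's formula \cite{Ack} gives $\|F\|\le2^N/\sigma_N$ for every spectrum in the unit disc. With several inputs the feedback has to be chosen. Take, for instance,
$$
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad 0<\varepsilon\le1 .
$$
Here $\sigma_2=1$, and $F=0$ is a deadbeat feedback without any peak. The time-optimal deadbeat feedback $-B^{-1}A$ has norm $1/\varepsilon$. Thus the shortest chains of vectors $A^kBu$, which underlie the usual canonical and staircase forms \cite{Lue,VD}, can be the wrong ones to use. Reduction to one input \cite{Hey}, on the other hand, leads to an estimate exponential in $N$ even when $p$ is small.

The main result of this paper is that a good choice always exists: \emph{if $\|A\|,\|B\|\le1$ and $\sigma_p>0$, then some constant deadbeat feedback has overshooting at most $10^{3p}/\sigma_p$, whatever the numbers of states and inputs.} Both the first power of $1/\sigma_p$ and the exponential dependence on $p$ are necessary. The same construction assigns any spectrum in the unit disc with gain at most $10^{6p}/\sigma_p$. For nonreal spectra it produces a complex feedback.

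Dimension-free bounds are classical if the control may be open-loop, or if only a positive decay rate is prescribed; in the latter case one uses a Gramian, as in \cite{Kle}. The difficulty lies in obtaining the exact spectrum with a constant matrix $F$. Estimates in the numerical theory of pole assignment \cite{KNV,MX} involve the conditioning of the closed-loop eigenvectors, which is not known in advance. Qualitative spectrum assignment in Hilbert space is treated in \cite{Tak}. We know of no earlier explicit bound for exact assignment in terms of $p$ and $\sigma_p$ alone.

The proof uses several familiar devices: staircase deflation \cite{VD}, assignment by a Sylvester equation \cite{BdS}, and the rule of treating the strongest direction first, as in column pivoting \cite{BG} and in Dijkstra's shortest path algorithm \cite{Dij}. The new ingredient is a pair of inequalities for the time-reversed system whose constants do not grow from one deflation to the next.

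\section*{\centering\normalsize CONTROLLABILITY MEASURE OF A PAIR OF MATRICES}

This section compares two ways of measuring controllability and evaluates them on the systems that will later show the sharpness of the estimates.

\subsection*{\normalsize Definitions and basic properties}

Let $\bbK$ be $\bbR$ or $\bbC$, and let $A$ and $B$ be $N\times N$ and $N\times m$ matrices over $\bbK$. The symbol $\|\cdot\|$ denotes Euclidean norms and the corresponding operator norms, and $\|(x,u)\|^2=\|x\|^2+\|u\|^2$. The pair $(A,B)$ is called \emph{normalized} if $\|A\|\le1$ and $\|B\|\le1$. Dividing $A$ and $B$ by a common factor does not change the set of deadbeat feedbacks.

The \emph{$p$-measure of controllability} is the number
$$
\sigma_p=\sigma_p(A,B)=\min_{\|y\|=1}\Bigl(\sum_{k=0}^{p-1}\|B^*A^{*k}y\|^2\Bigr)^{1/2}.
$$
It is the radius of the largest ball centered at zero whose points can be reached from zero in $p$ steps with $\sum\|u(n)\|^2\le1$. It is thus the counterpart for (\ref{sys}) of the quasi-controllability measure of \cite{KKP}. The \emph{distance to uncontrollability} \cite{Eis} is
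$$
\mu(A,B)=\min\bigl\{(\|A^*y-\lambda y\|^2+\|B^*y\|^2)^{1/2}:\
\lambda\in\bbC,\ y\in\bbC^N,\ \|y\|=1\bigr\}.
$$
Taking for $y$ an eigenvector of $A^*$, we see that $\mu(A,B)\le\|B\|$.

Comparisons of these quantities that involve the dimension or the controllability index are discussed in \cite{BL,TP}. We need the following auxiliary one. Its proof is a Gaussian $L^2$ computation in Bargmann's space \cite{Bar}; related dimension-free estimates are used for the operator corona problem in \cite{TW}.

\begin{thrm}\label{Tdist}
Let $(A,B)$ be normalized. Then $\mu(A,B)\ge p^{-3/2}\sigma_p$ for every $p\ge1$. Conversely, if $\mu(A,B)\ge\mu>0$, then
$$
\sigma_p\ge\exp(-2/\mu^2)\qquad\mbox{for}\quad p=\lceil8/\mu^2\rceil .
$$
\end{thrm}

\begin{proof}
Let $\lambda,y$ attain the minimum in the definition of $\mu(A,B)$. Then $\lambda=\langle A^*y,y\rangle$, so $|\lambda|\le1$. For $k<p$ it follows that
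$$
\|B^*A^{*k}y\|\le\|B^*y\|+k\|A^*y-\lambda y\|\le p\,\mu(A,B),
$$
which gives the first assertion.

Now let $y$ be any unit vector. Put $t=2/\mu^2$, $w_k=t^k/k!$, $y_k=A^{*k}y$ and $g(\lambda)=\sum_{k\ge0}w_k\bar\lambda^ky_k$. Integrals below are taken over $\bbC$ with the density $(t/\pi)e^{-t|\lambda|^2}$. The functions $\bar\lambda^k$ are orthogonal, with squared norms $1/w_k$. Therefore
$$
\int\|g\|^2=\sum w_k\|y_k\|^2=:s_0\ge1,\qquad
\int\|B^*g\|^2=\sum w_k\|B^*y_k\|^2 .
$$
In the same way, with $s_1=\sum w_k\|y_{k+1}\|^2$,
$$
\int\|A^*g\|^2=\int\langle A^*g,\lambda g\rangle=s_1,\qquad
\int\|\lambda g\|^2=\sum\frac{k+1}{t}\,w_k\|y_k\|^2=s_1+\frac{s_0}{t}.
$$
Hence $\int\|A^*g-\lambda g\|^2=s_0/t$. Integrating the inequality $\|A^*g-\lambda g\|^2+\|B^*g\|^2\ge\mu^2\|g\|^2$, we obtain
$$
\sum_{k\ge0}w_k\|B^*y_k\|^2\ge(\mu^2-1/t)s_0\ge1/t .
$$
Since $p\ge4t$, the terms with $k\ge p$ contribute at most $e^{-p}e^{et}\le e^{-t}\le1/(2t)$. The other terms thus contribute at least $1/(2t)\ge e^{-t}$. As $w_k\le e^t$, we get $\sigma_p^2\ge e^{-2t}$.
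\end{proof}

\subsection*{\normalsize Examples}

The first example is the transpose of the one in \cite{KKP}.

\begin{ex}\label{Ex1}
Let $a\ge0$, $\varepsilon>0$, $a+\varepsilon\le1$ and
$$
A=\begin{pmatrix}a&\varepsilon\\\varepsilon&a\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Then $\varepsilon/\sqrt2\le\sigma_2\le\varepsilon$.
\end{ex}

Indeed, $[B,AB]$ has determinant $\varepsilon$ and norm between $1$ and $\sqrt2$. In the next two examples $e_1,\ldots,e_N$ is the standard basis of $\bbR^N$.

\begin{ex}\label{Ex2}
Let $Se_j=e_{j+1}$ for $j<N$ and $Se_N=0$. Put $R=(I+S/2)^{-1}$ and
$$
A=R(S+I/2),\qquad b=\tfrac{\sqrt3}{2}Re_1,\qquad B=\varepsilon b,\qquad0<\varepsilon\le1 .
$$
Then $(A,B)$ is normalized, and $\varepsilon/2\le\sigma_p\le\varepsilon$ for all $p\ge7N$.
\end{ex}

Since $e_1e_1^*=I-SS^*$, multiplication gives $AA^*+bb^*=I$. Thus $\|A\|,\|b\|\le1$ and $\sigma_p^2=\varepsilon^2(1-\|A^p\|^2)$. The function $(z+1/2)/(1+z/2)$ has modulus at most $4/5$ on $|z|=1/2$. Cauchy's inequalities and $S^N=0$ give $\|A^p\|\le2^N(4/5)^p\le1/2$ for $p\ge7N$.

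\begin{ex}\label{Ex3}
Let $0<\mu\le1/5$, $N=\lfloor1/(9\mu^2)\rfloor$ and
$$
Ae_1=\tfrac23e_1,\qquad Ae_{j+1}=\tfrac23e_{j+1}+\mu\sqrt j\,e_j\quad(j<N),\qquad B=\mu\sqrt N\,e_N .
$$
Then $(A,B)$ is normalized and $\mu(A,B)=\mu$.
\end{ex}

Normalization follows from $\mu\sqrt N\le1/3$. Define $Je_j=\sqrt j\,e_{j+1}$ on finitely supported sequences, so that $J^*J-JJ^*=I$. The vector $(A^*y-\lambda y,B^*y)\in\bbC^{N+1}$ equals $(\mu J-c)y$ with $c=\lambda-2/3$, and
$$
\|(\mu J-c)y\|^2=\|(\mu J^*-\bar c)y\|^2+\mu^2\|y\|^2 .
$$
The first term on the right vanishes for $c=0$ and $y=e_1$.

\section*{\centering\normalsize POLE ASSIGNMENT AND THE PEAK EFFECT}

We first state the estimates and establish their sharpness. The construction of the feedback follows, and then an application in which observability also plays a part.

\subsection*{\normalsize A priori estimates of overshooting and gain}

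The \emph{overshooting measure} $\chi(F)$ of a feedback $F$ is the least number such that all solutions of (\ref{sys}) with $u(n)=Fx(n)$ satisfy
$$
\sup_{n\ge0}\|(x(n),u(n))\|\le\chi(F)\|x(0)\| .
$$
It bounds both the gain $\|F\|$ and the norms of all powers of $A+BF$.

\begin{thrm}\label{Tmain}
Let $(A,B)$ be a normalized pair over $\bbK$ with $\sigma_p>0$. Then there is a deadbeat feedback $F$ over $\bbK$ with
\begin{equation}\label{main}
\chi(F)\le\frac{10^{3p}}{\sigma_p}.
\end{equation}
More precisely, the closed-loop solutions satisfy
$$
\|(x(n),u(n))\|\le10^{3p-n}\sigma_p^{-1}\|x(0)\|,\qquad n\ge0,
$$
and they vanish for $n\ge10p+\log_2(1/\sigma_p)$.
\end{thrm}

\begin{thrm}\label{Tpoles}
Let $(A,B)$ be a normalized pair over $\bbK$ with $\sigma_p>0$, and let $\lambda_1,\ldots,\lambda_N\in\bbK$ satisfy $|\lambda_i|\le r\le1$. Then there is a feedback $F$ over $\bbK$ such that $A+BF$ has the eigenvalues $\lambda_1,\ldots,\lambda_N$, counted with multiplicity, and
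$$
\|F\|\le\frac{10^{6p}}{\sigma_p}.
$$
For every $0<\eta\le1$ the closed-loop solutions satisfy
$$
\|(x(n),u(n))\|\le\bigl(10^{6p}/\sigma_p\bigr)^{\log_2(200/\eta)}(r+\eta)^n\|x(0)\| .
$$
\end{thrm}

For a real pair and a spectrum containing nonreal conjugate points, Theorem~\ref{Tpoles} applies with $\bbK=\bbC$. We do not prove the bound for real feedback in that case. No attempt has been made to optimize the numerical constants.

In Example~\ref{Ex1} the estimate (\ref{main}) has order $1/\varepsilon$, which for fixed $a>0$ is the order of the peak $a^2/\varepsilon$ found in \cite{KKP}. The next theorem shows that the exponential factor is also needed, at every scale of $\sigma_p$.

\begin{thrm}\label{Tsharp}
There is an absolute constant $c>0$ with the following property. For all $p\ge7$ and $0<\varepsilon\le1$ there is a real normalized pair with $\varepsilon/2\le\sigma_p\le\varepsilon$ for which every deadbeat feedback satisfies $\chi(F)\ge c\,(1.05)^p/\sigma_p$.
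\end{thrm}

\begin{proof}
Take Example~\ref{Ex2} with $N=\lfloor p/7\rfloor$. All eigenvalues of $A$ equal $1/2$. If $H=A+BF$ is nilpotent, then
$$
\Bigl(1-\frac1{2\lambda}\Bigr)^N=\frac{\det(\lambda I-A)}{\det(\lambda I-H)}
=1+\varepsilon\sum_{n=0}^{N-1}\lambda^{-n-1}FH^nb .
$$
Putting $\lambda=-1$ and using $|FH^nb|\le\chi(F)$, we get
$$
\chi(F)\ge\frac{(3/2)^N-1}{N\varepsilon}\ge\frac{(3/2)^N-1}{2N\sigma_p}.
$$
The assertion follows because $(3/2)^{1/7}>1.05$.
\end{proof}

The horizon $p$ can be eliminated altogether. For each normalized pair with $\mu(A,B)\ge\mu$ take the infimum of $\chi(F)$ over its deadbeat feedbacks. Let $\chi_*(\mu)$ be the supremum of these numbers over all such pairs over $\bbK$, with all $N$ and $m$.

\begin{cor}\label{Cdist}
For $0<\mu\le1/5$,
$$
\frac16\exp\Bigl(\frac{\ln2}{9\mu^2}\Bigr)\le\chi_*(\mu)\le\exp\Bigl(\frac{65}{\mu^2}\Bigr).
$$
The lower bound holds already for the state alone, at the first step.
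\end{cor}

\begin{proof}
The upper bound follows from Theorems~\ref{Tdist} and~\ref{Tmain}, since $p\le9/\mu^2$ and $27\ln10+2<65$. For the lower bound take Example~\ref{Ex3}, where $N\ge2$, and $x(0)=e_1$. Only $u(0)$ affects the first coordinate of $x(N)$, and
$$
x_1(N)=(2/3)^N+x_N(1)\prod_{j=1}^{N-1}\mu\sqrt j .
$$
A deadbeat feedback gives $x(N)=0$. Each factor in the product is at most $1/3$, so $|x_N(1)|\ge2^N/3$. Finally, $N\ge1/(9\mu^2)-1$.
\end{proof}

In the same way, Theorems~\ref{Tdist} and~\ref{Tpoles} assign any spectrum in the unit disc of $\bbK$ to a normalized pair with $\mu(A,B)\ge\mu>0$, with gain at most $\exp(127/\mu^2)$.

\subsection*{\normalsize Proof of Theorems \ref{Tmain} and \ref{Tpoles}}

Two lemmas are needed. The first solves the equation $z=Ax+Bu$ for $(x,u)$, linearly in $z$, so that the map $z\mapsto x$ has a prescribed spectrum. The second applies this to the system run backwards in time. A \emph{Hilbert norm} is a norm given by an inner product.

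\begin{lem}\label{Lsel}
Let $X$, $U$ be finite-dimensional inner product spaces over $\bbK$, and let $N=\dim X$. Let $A:X\to X$ and $B:U\to X$ form a controllable pair with $\|A\|\le1/100$ and $\|B\|\le\beta$, where $\beta>0$. Let $\lambda_1,\ldots,\lambda_N\in\bbK$ satisfy $|\lambda_i|\le1/10$. Put
$$
E(x,z)=\beta^{-2}(\|x\|^2+\|z\|^2).
$$
Then there are linear maps $K:X\to X$ and $V:X\to U$ with $AK+BV=I$, and a Hilbert norm $|\cdot|$ on $X$, with the following properties.
\begin{enumerate}
\item[\rm(a)] Whenever $z=Ax+Bu$,
$$
|z|^2+E(x,z)\le25|x|^2+9\|u\|^2 .
$$
\item[\rm(b)] Whenever $x=Kz$ and $u=Vz$,
$$
|x|^2+9\|u\|^2+E(x,z)\le25|z|^2 .
$$
\item[\rm(c)] The space $X$ is a $|\cdot|$-orthogonal sum of nonzero subspaces $X_1,\ldots,X_\nu$, with $\|x\|\le2^{2-j}\beta|x|$ on $X_j$. The map $K$ is block upper triangular in this decomposition. In suitable $|\cdot|$-orthonormal bases its diagonal blocks are diagonal matrices, whose diagonal entries together are $\lambda_1,\ldots,\lambda_N$.
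\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $N$; the case $N=0$ is trivial. Let $N>0$. The assertion becomes weaker when $\beta$ increases, so we may take $\beta=\|B\|$, which is positive by controllability.

\emph{Step 1: the strong inputs.}
Let $U_1$ be spanned by the right singular vectors of $B$ with singular values at least $\beta/3$, and let $U_2=U_1^\perp$. Then $d=\dim U_1$ lies between $1$ and $N$, the subspaces $BU_1$ and $BU_2$ are orthogonal, and $\|B|_{U_2}\|\le\beta/3$. Let $\Lambda:U_1\to U_1$ be diagonal in an orthonormal basis, with entries $\lambda_1,\ldots,\lambda_d$. The map $T=\sum_{k\ge0}A^kB\Lambda^k$ from $U_1$ to $X$ satisfies
\begin{equation}\label{syl}
T=B|_{U_1}+AT\Lambda,\qquad\|AT\Lambda\|\le\beta/999 .
\end{equation}
Consequently
\begin{equation}\label{Tbound}
\tfrac14\beta\|\xi\|\le\|T\xi\|\le1.01\,\beta\|\xi\|,\qquad\xi\in U_1 .
\end{equation}
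Put $X_1=TU_1$ and $Y=X_1^\perp$. Let $P$ and $Q$ be the orthogonal projections onto $X_1$ and $Y$. For $\xi\in U_1$ and $u_2\in U_2$,
$$
|\langle T\xi,Bu_2\rangle|=|\langle AT\Lambda\xi,Bu_2\rangle|\le\tfrac4{999}\|T\xi\|\,\|Bu_2\| .
$$
Thus $\|PBu_2\|\le\frac4{999}\|Bu_2\|$, and therefore
\begin{equation}\label{angle}
\|PBu_2\|\le\tfrac1{100}\|QBu_2\| .
\end{equation}

\emph{Step 2: the reduced pair.}
Define $A':Y\to Y$ and $B':U\to Y$ by
$$
A'y=QAy,\qquad B'(v+u_2)=Q(ATv+Bu_2)\qquad(v\in U_1,\ u_2\in U_2).
$$
The weak inputs $u_2$ are thus kept for later use. We have $\|A'\|\le1/100$ and $\|B'\|\le(0.0101+1/3)\beta\le\beta/2$.

Write arbitrary $x,z\in X$ and $u\in U$ as
\begin{equation}\label{coord}
x=T\xi+y,\qquad z=T\zeta+w,\qquad u=u_1+u_2,
\end{equation}
with $\xi,\zeta,u_1\in U_1$, $y,w\in Y$ and $u_2\in U_2$. Put
\begin{equation}\label{aux}
v=\xi-\Lambda u_1,\qquad g=A(Tv+y),\qquad e=T^{-1}P(g+Bu_2).
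\end{equation}
By (\ref{syl}), $Ax+Bu=Tu_1+g+Bu_2$. Hence $z=Ax+Bu$ is equivalent to the two equations
\begin{equation}\label{split}
w=A'y+B'(v+u_2),\qquad\zeta=u_1+e .
\end{equation}
In particular, $Q$ maps trajectories of $(A,B)$ to trajectories of $(A',B')$, so the reduced pair is controllable.

Apply the induction hypothesis to $(A',B')$, with the bound $\beta/2$ and the numbers $\lambda_{d+1},\ldots,\lambda_N$. It gives maps $K'$, $V'$ and a norm $|\cdot|$ on $Y$. Extend this norm to $X$ by
$$
|T\xi+y|^2=\|\xi\|^2+|y|^2 .
$$
Abbreviate $E=E(x,z)$ and $E'=4\beta^{-2}(\|y\|^2+\|w\|^2)$. By (\ref{Tbound}),
\begin{equation}\label{Ebound}
E\le2\|\xi\|^2+2\|\zeta\|^2+\tfrac14E' .
\end{equation}
If (\ref{split}) holds, then $QBu_2=w-Qg$. So (\ref{Tbound}) and (\ref{angle}) give
$$
\|e\|\le\frac4\beta\Bigl(\|g\|+\frac{\|w\|+\|g\|}{100}\Bigr)
\le\frac1{20}\Bigl(\|v\|+\frac{\|y\|}\beta+\frac{\|w\|}\beta\Bigr),
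$$
whence
\begin{equation}\label{ebound}
\|e\|^2\le\tfrac1{100}(\|v\|^2+E').
\end{equation}
Only a quarter of $E'$ is spent in (\ref{Ebound}). The remainder will absorb the error (\ref{ebound}), and this is why the constants do not accumulate.

\emph{Step 3: property {\rm(a)}.}
Let $z=Ax+Bu$. Use in turn (\ref{Ebound}), the inequality $\|\zeta\|^2\le2\|u_1\|^2+2\|e\|^2$ together with (\ref{ebound}), and property (a) of the reduced pair:
\begin{align*}
|z|^2+E&\le3\|\zeta\|^2+2\|\xi\|^2+|w|^2+\tfrac14E'\\
&\le6\|u_1\|^2+2\|\xi\|^2+\|v\|^2+\bigl(|w|^2+E'\bigr)\\
&\le6\|u_1\|^2+2\|\xi\|^2+10\|v\|^2+9\|u_2\|^2+25|y|^2 .
\end{align*}
Since $\|v\|^2\le2\|\xi\|^2+\|u_1\|^2/50$, the last expression is at most $25|x|^2+9\|u\|^2$.

\emph{Step 4: the maps $K$, $V$ and properties {\rm(b)}, {\rm(c)}.}
Given $z=T\zeta+w$, put $y=K'w$ and $v+u_2=V'w$. These vectors determine $g$ and $e$ by (\ref{aux}). Put
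\begin{equation}\label{defK}
u_1=\zeta-e,\qquad\xi=v+\Lambda u_1,\qquad Kz=T\xi+y,\qquad Vz=u_1+u_2 .
\end{equation}
The maps $K$ and $V$ are linear. With $x=Kz$ and $u=Vz$ the relations (\ref{coord})--(\ref{split}) hold, so $AK+BV=I$. Moreover, by (\ref{ebound}),
$$
\|\xi\|^2\le2\|v\|^2+\tfrac1{50}\|u_1\|^2,\qquad
\|u_1\|^2\le2\|\zeta\|^2+\tfrac1{50}(\|v\|^2+E').
$$
Combining these with (\ref{Ebound}) and property (b) of the reduced pair, we obtain
\begin{align*}
|x|^2+9\|u\|^2+E&\le3\|\xi\|^2+2\|\zeta\|^2+9\|u_1\|^2+9\|u_2\|^2+|y|^2+\tfrac14E'\\
&\le6\|v\|^2+2\|\zeta\|^2+10\|u_1\|^2+9\|u_2\|^2+|y|^2+\tfrac14E'\\
&\le22\|\zeta\|^2+\bigl(|y|^2+9\|v+u_2\|^2+E'\bigr)\\
&\le22\|\zeta\|^2+25|w|^2\le25|z|^2 .
\end{align*}
This is (b). Finally, (\ref{defK}) gives $KT=T\Lambda$ and $QK=K'Q$. Placing $X_1$ before the subspaces provided for $Y$, and using (\ref{Tbound}), we get (c).
\end{proof}

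\begin{lem}\label{Lnorm}
Let $(A,B)$ be a normalized pair over $\bbK$ with $\sigma_p>0$. Let $0<\rho\le1/2$, and let $\lambda_1,\ldots,\lambda_N\in\bbK$ satisfy $\rho|\lambda_i|\le10^{-3}$. Put $M=(500/\rho)^p/\sigma_p$. Then there are a feedback $F$ over $\bbK$ and a Hilbert norm $\|\cdot\|_*$ such that, for all $x$,
\begin{equation}\label{star}
\|(x,Fx)\|\le\|x\|_*\le M\|x\|,\qquad\|(A+BF)x\|_*\le\frac{\|x\|_*}{20\rho}.
\end{equation}
In some $\|\cdot\|_*$-orthonormal basis, $A+BF$ is block upper triangular with $\nu\le\log_2M$ diagonal blocks. These blocks are diagonal matrices, whose diagonal entries together are $\lambda_1,\ldots,\lambda_N$.
\end{lem}

\begin{proof}
Write $\sigma=\sigma_p$. The Gramian $W=\sum_{k\ge0}\rho^{2k}A^kBB^*A^{*k}$ satisfies
\begin{equation}\label{W}
\rho^{2p-2}\sigma^2I\le W\le\tfrac43I,\qquad W=\rho^2AWA^*+BB^* .
\end{equation}
Put $\hat x=W^{-1/2}x$, $\hat A=\rho W^{-1/2}AW^{1/2}$ and $\hat B=W^{-1/2}B$. The rows of $[\hat A,\hat B]$ are orthonormal, so they can be completed to a unitary matrix over $\bbK$,
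$$
\Omega=\begin{pmatrix}\hat A&\hat B\\\hat C&\hat D\end{pmatrix}.
$$

Fix $x$. Since $\|A^px\|\le\|x\|$, there is a solution of (\ref{sys}) with $x(0)=x$, $x(p)=0$ and $\sum_{n<p}\|u(n)\|^2\le\sigma^{-2}\|x\|^2$. Put $\hat x(n)=\rho^nW^{-1/2}x(n)$ and $\hat u(n)=\rho^{n+1}u(n)$. Then $\Omega(\hat x(n),\hat u(n))=(\hat x(n+1),v(n))$ for some vectors $v(n)$. Since $\Omega$ is unitary,
\begin{equation}\label{back}
\hat x(n)=\hat A^*\hat x(n+1)+\hat C^*v(n),\qquad0\le n<p,
\end{equation}
and, by (\ref{W}),
\begin{equation}\label{energy}
\sum_{n<p}\|v(n)\|^2=\|\hat x\|^2+\sum_{n<p}\|\hat u(n)\|^2\le\tfrac54\rho^{2-2p}\sigma^{-2}\|x\|^2 .
\end{equation}
As $\hat x(p)=0$ and $\hat x(0)=\hat x$ is arbitrary, (\ref{back}) shows that $(\hat A^*,\hat C^*)$ is controllable.

Apply Lemma~\ref{Lsel} to the pair $(\hat A^*/100,\hat C^*)$, with $\beta=1$ and the numbers $100\rho\lambda_i$. By (a) and (\ref{back}),
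$$
|\hat x(n)|^2\le500^2|\hat x(n+1)|^2+9\|v(n)\|^2 .
$$
Iterating this and using (\ref{energy}), we get
\begin{equation}\label{upper}
|\hat x|\le4(500/\rho)^{p-1}\sigma^{-1}\|x\|=\frac{\rho M}{125}\|x\| .
\end{equation}

Put $G=\hat B^*K/100+\hat D^*V$. The identity $\hat A^*K/100+\hat C^*V=I$ gives $\Omega^*(K\hat x/100,V\hat x)=(\hat x,G\hat x)$. Hence $\hat A+\hat BG=K/100$ and, by (b),
\begin{equation}\label{lower}
\|(\hat x,G\hat x)\|^2=10^{-4}\|K\hat x\|^2+\|V\hat x\|^2\le\tfrac{25}9|\hat x|^2 .
\end{equation}
Define
$$
F=\rho^{-1}GW^{-1/2},\qquad\|x\|_*=2\rho^{-1}|\hat x| .
$$
Then
$$
A+BF=(100\rho)^{-1}W^{1/2}KW^{-1/2}.
$$
By (\ref{W}), $\|x\|\le2\|\hat x\|$, so $\|(x,Fx)\|\le\rho^{-1}\|(\hat x,G\hat x)\|$. The first two inequalities in (\ref{star}) now follow from (\ref{lower}) and (\ref{upper}). The third follows from $|K\hat x|\le5|\hat x|$, which is contained in (b).

The triangular form is given by (c). To count its blocks, take a nonzero $\hat x\in X_\nu$. By (c) and (\ref{upper}),
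$$
\|\hat x\|\le2^{2-\nu}|\hat x|\le2^{3-\nu}\frac{\rho M}{125}\|\hat x\| ,
$$
and so $2^\nu\le M$.
\end{proof}

To obtain Theorem~\ref{Tmain}, take $\rho=1/2$ and all $\lambda_i=0$ in Lemma~\ref{Lnorm}. Then $M=10^{3p}/\sigma_p$, and the closed loop contracts the norm $\|\cdot\|_*$ by the factor $1/10$. The diagonal blocks are zero, so $(A+BF)^\nu=0$, where $\nu\le\log_2M\le10p+\log_2(1/\sigma_p)$.

To obtain Theorem~\ref{Tpoles}, take $\rho=10^{-3}$. Then $\|F\|\le M\le10^{6p}/\sigma_p$. In the norm $\|\cdot\|_*$ the block diagonal of $H=A+BF$ has norm at most $r$, and each block superdiagonal has norm at most $50$. Let $D$ multiply the $j$-th block of coordinates by $\delta^j$, where $\delta=\eta/100$. Then
$$
\|D^{-1}HD\|_*\le r+\frac{50\delta}{1-\delta}\le r+\eta,
$$
so $\|H^n\|_*\le\delta^{-\nu}(r+\eta)^n$. Since $M\delta^{-\nu}\le M^{\log_2(200/\eta)}$, the required estimate follows from (\ref{star}). \qed

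\subsection*{\normalsize Application to output feedback}

Suppose that only the output $y(n)=Cx(n)$ is measured. Consider the usual regulator with an observer,
\begin{equation}\label{obs}
\tilde x(n+1)=A\tilde x(n)+Bu(n)+L\bigl(C\tilde x(n)-y(n)\bigr),\qquad u(n)=F\tilde x(n).
\end{equation}
The observability of the system is measured by $\sigma_q(A^*,C^*)$.

\begin{thrm}\label{Tout}
Let $\|A\|,\|B\|,\|C\|\le1$, $\sigma_p(A,B)>0$ and $\sigma_q(A^*,C^*)>0$. Then $F$ and $L$ can be chosen over $\bbK$ so that the closed system {\rm(\ref{sys})}, {\rm(\ref{obs})} is nilpotent and its solutions with $\tilde x(0)=0$ satisfy
$$
\sup_{n\ge0}\|x(n)\|\le\frac{2\cdot10^{3(p+q)}}{\sigma_p(A,B)\,\sigma_q(A^*,C^*)}\,\|x(0)\| .
$$
\end{thrm}

\begin{proof}
Let $F$ and $L^*$ be the feedbacks of Theorem~\ref{Tmain} for $(A,B)$ and $(A^*,C^*)$, and let $M_1,M_2\ge1$ be the corresponding bounds (\ref{main}). With $H=A+BF$ and $d=\tilde x-x$, the closed system reads
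$$
x(n+1)=Hx(n)+BFd(n),\qquad d(n+1)=(A+LC)d(n).
$$
It is therefore nilpotent. We have $\|d(n)\|\le10^{-n}M_2\|x(0)\|$ and
$$
\|H^kBF\|=\|H^{k+1}-H^kA\|\le1.1\cdot10^{-k}M_1 .
$$
Variation of constants gives
$$
\|x(n)\|\le\bigl(10^{-n}+1.1\,n\,10^{1-n}\bigr)M_1M_2\|x(0)\|\le2M_1M_2\|x(0)\| .
$$
\end{proof}

\section*{\centering\normalsize SYSTEMS WITH VARYING COEFFICIENTS}

Estimates that hold for a whole class of systems are singled out in \cite{KKP} as the most needed. Because (\ref{main}) does not involve the dimension, it carries over with the same constant to the equations
\begin{equation}\label{var}
x(n+1)=A(n)x(n)+B(n)u(n),\qquad n\in\mathbb{Z},
\end{equation}
provided that their coefficients are known in advance.

\begin{thrm}\label{Tvar}
Let $\|A(n)\|,\|B(n)\|\le1$ and $0<\sigma\le1$. Suppose that on every interval of $p$ steps all vectors of norm at most $\sigma$ can be reached from zero with energy at most one. Then there are matrices $F(n)$, depending on the whole sequence of coefficients, with the following property. For every $k$, the solutions of {\rm(\ref{var})} with $u(n)=F(n)x(n)$ starting at time $k$ satisfy
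$$
\|(x(n),u(n))\|\le10^{3p-(n-k)}\sigma^{-1}\|x(k)\|,\qquad n\ge k,
$$
and they vanish for $n-k\ge10p+\log_2(1/\sigma)$.
\end{thrm}

\begin{proof}
We first check that the deadbeat construction respects a cyclic structure. Suppose that the state and input spaces of a constant pair are orthogonal sums of subspaces $X^j$ and $U^j$, indexed by a finite cyclic group, and that $AX^j+BU^j\subseteq X^{j+1}$. Then the Gramian $W$ preserves each $X^j$, and $\Omega$ can be completed separately on each $X^j\oplus U^j$. In the pair to which Lemma~\ref{Lsel} is applied, the first operator then lowers the index by one and the second preserves it.

For such a pair and $\Lambda=0$, the lemma produces a map $K$ that raises the index by one and a map $V$ that preserves it. Indeed, the subspaces $U_1,U_2,X_1,Y$ split according to the index, and $T=B|_{U_1}$, $P$, $Q$ preserve it. The reduced pair is of the same type once the indices in $U_1$ are lowered by one. Let $z$ have index $j$. By induction, the vectors $y$ and $v$ in Step~4 have original index $j+1$, and $u_2$ has index $j$. Hence $e$ and $u_1$ have index $j$, and the claim follows from (\ref{defK}). As a result, the feedback of Theorem~\ref{Tmain} satisfies $FX^j\subseteq U^j$.

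Now fix $l\ge p$. Take the pairs $(A(n),B(n))$ with $-l\le n\le l$, append $p$ auxiliary pairs $(I,I)$ with input space $\bbK^N$, and repeat this list periodically. The direct sum over one period is a constant normalized pair with the cyclic structure just described. Its $p$-step Gramian is block diagonal, and the blocks are the Gramians of the intervals of $p$ steps.

Each block is at least $\sigma^2I$. For an interval without auxiliary steps this is the hypothesis. An interval ending with an auxiliary step has Gramian at least $I$. Any other interval consists of $i$ auxiliary steps followed by original ones. The auxiliary steps produce the Gramian $iI$, which dominates the Gramian of any $i$ original steps, so the hypothesis applies again.

Theorem~\ref{Tmain} therefore gives matrices $F_l(n)$, $|n|\le l$, for which both conclusions hold when $-l\le k\le n\le l$. Their norms are at most $10^{3p}/\sigma$. A diagonal subsequence converges for every $n$ as $l\to\infty$, and both conclusions pass to the limit.
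\end{proof}

\begin{thebibliography}{99}

\bibitem{Ack} J.~Ackermann, Der Entwurf linearer Regelungssysteme im Zustandsraum, \emph{Regelungstechnik} 20 (1972).

\bibitem{Bar} V.~Bargmann, On a Hilbert space of analytic functions and an associated integral transform, \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem{BdS} S.~P.~Bhattacharyya and E.~de~Souza, Pole assignment via Sylvester's equation, \emph{Systems Control Lett.} 1 (1982).

\bibitem{BL} D.~Boley and W.-S.~Lu, Measuring how far a controllable system is from an uncontrollable one, \emph{IEEE Trans. Automat. Control} 31 (1986).

\bibitem{BG} P.~Businger and G.~H.~Golub, Linear least squares solutions by Householder transformations, \emph{Numer. Math.} 7 (1965).

\bibitem{Dij} E.~W.~Dijkstra, A note on two problems in connexion with graphs, \emph{Numer. Math.} 1 (1959).

\bibitem{Eis} R.~Eising, Between controllable and uncontrollable, \emph{Systems Control Lett.} 4 (1984).

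\bibitem{Hey} M.~Heymann, Comments on ``On pole assignment in multi-input controllable linear systems'', \emph{IEEE Trans. Automat. Control} 13 (1968).

\bibitem{Izm} R.~N.~Izmailov, The peak effect in stationary linear systems with scalar inputs and outputs, \emph{Automat. Remote Control} 48 (1987).

\bibitem{KNV} J.~Kautsky, N.~K.~Nichols and P.~Van~Dooren, Robust pole assignment in linear state feedback, \emph{Internat. J. Control} 41 (1985).

\bibitem{Kle} D.~L.~Kleinman, Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation, \emph{IEEE Trans. Automat. Control} 19 (1974).

\bibitem{KKP} V.~Kozyakin, N.~Kuznetsov and A.~Pokrovskii, Quasi-controllability and estimates of amplitudes of transient regimes in discrete systems, arXiv:0909.4374.

\bibitem{Lue} D.~G.~Luenberger, Canonical forms for linear multivariable systems, \emph{IEEE Trans. Automat. Control} 12 (1967).

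\bibitem{MX} V.~Mehrmann and H.~Xu, An analysis of the pole placement problem II. The multi-input case, \emph{Electron. Trans. Numer. Anal.} 5 (1997).

\bibitem{QW} C.~Quan and G.~Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863.

\bibitem{Tak} K.~Takahashi, Exact controllability and spectrum assignment, \emph{J. Math. Anal. Appl.} 104 (1984).

\bibitem{TW} S.~Treil and B.~D.~Wick, Analytic projections, the corona problem and geometry of holomorphic vector bundles, \emph{J. Amer. Math. Soc.} 22 (2009).

\bibitem{TP} A.~Tsiamis and G.~J.~Pappas, Linear systems can be hard to learn, arXiv:2104.01120.

\bibitem{VD} P.~Van~Dooren, Deadbeat control: a special inverse eigenvalue problem, \emph{BIT} 24 (1984).

\bibitem{Won} W.~M.~Wonham, On pole assignment in multi-input controllable linear systems, \emph{IEEE Trans. Automat. Control} 12 (1967).

\end{thebibliography}

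\end{document}
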